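# A Short Proof of the Rational Consensus Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Vilaça give a protocol for fair binary consensus among $n$ synchronous agents, at most $f$ of which crash, where $1\le f<n-1$. Their main theorem says that it is a Nash equilibrium if agents care only about consensus and the distribution of failures is uniform and supports reachability. We give a short proof that does not use uniformity. It rests on a counting argument showing that reachability, in the form used in their proof, forces crashes to have probability zero.

We therefore also prove an equilibrium theorem in which crashes do occur. For $f+1<n$ and the same utilities, we give a fair binary protocol with $2f+3$ rounds. It is a Nash equilibrium whenever an agent that has just been heard from is faulty with conditional probability at most $1/(4n)$. This hypothesis follows from reachability, and it also allows independent rare crashes. With finite action sets, both equilibria extend to sequential equilibria.

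## 1 Introduction

In the consensus problem, agents must settle on one of their initial values although some of them may crash. If the agents care which value is chosen, the protocol must also give them no reason to cheat.

Abraham, Dolev, and Halpern [1] solve this problem without failures, by electing a leader from a sum of random numbers. Afek et al. [2] develop related building blocks. Bei, Chen, and Zhang [3] allow crashes and point out the central difficulty, which is that a feigned crash cannot be detected. They consider only deviations that never endanger consensus. Later work treats the gossip model [4] and omission failures [11].

Our starting point is the work of Halpern and Vilaça [5], who allow arbitrary deviations by one agent. They show that no fair protocol is an equilibrium for every fixed failure pattern and initial configuration. They then assume a distribution $\pi$ on these, and prove that their protocol $\vec\sigma^{cons}$ is a Nash equilibrium if $\pi$ is *uniform* and *supports reachability* [5, Theorem 3]. Their proof, the only one we know of, examines nine kinds of deviation using several inductions and a symmetry lemma.

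We prove this theorem in two short steps, without classifying deviations. The reachability bound is required to hold conditional on every symmetric family of failure patterns. We show that this is possible only if nobody ever crashes (Lemma 1). The theorem then follows by looking at a single honest agent (Theorem 1).

This proof shows that the hypothesis is much stronger than intended, so we also supply a replacement. We give a fair binary protocol that is an equilibrium whenever crashes are rare, in a sense that covers independent crashes of probability at most $1/(4n)$ (Theorem 2). The idea is that an agent forwards only those claims that favor its own value. Feigning a crash is then useless in every failure pattern, and one estimate handles every lie that might help.

Section 2 gives the model. Section 3.1 contains the complete proof of the theorem of [5]. Section 3.2 treats rare crashes, and Section 3.3 treats sequential equilibrium. Section 4 discusses the assumptions.

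## 2 Model

We use the model of [5]. The agents $N=\{0,\dots,n-1\}$ communicate in synchronous rounds over reliable private channels. In each round they send, then receive, then compute. *Time $m$* is the start of round $m$. Agent $i$ has an initial preference $v_i\in\{0,1\}$.

A *failure* $(j,m,A)$ means that $j$ crashes in round $m$: its round-$m$ messages go only to agents in $A$, and it sends nothing later. A *failure pattern* $F$ is a set of failures of distinct agents, who are called *faulty*. We say that $j$ *can reach* $l$ in round $r$ if $j$ does not crash in any round up to and including $r$, or crashes in round $r$ with $l\in A$.

A *context* is a pair $(F,\vec v)$. It is drawn from a distribution $\pi$, independently of the agents' coins. Throughout, $f+1<n$ and $\pi$ allows at most $f$ failures, so at least two agents are nonfaulty.

An *information set* of $i$ is a history of $i$. An agent is *known to be faulty* there if it is faulty in every run with that history.

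A protocol solves *fair consensus* if the following hold in every context with at most $f$ failures:

- No agent decides twice, and all nonfaulty agents decide the same value.
- Every decision is some agent's initial preference.
- A value preferred by $c$ nonfaulty agents is chosen with probability at least $c/n$.

An agent may also decide $\bot$, which rules out consensus.

Agents *care only about consensus*: $i$ receives $\beta_{0i}$ for consensus on $v_i$, $\beta_{1i}$ for consensus on the other value, and $\beta_{2i}$ otherwise, where $\beta_{0i}>\beta_{1i}>\beta_{2i}$. A protocol is a *$\pi$-Nash equilibrium* if no agent can raise its expected utility by deviating alone.

Say that $i$ *wins* if there is consensus on $v_i$. Its expected utility is at most
$$\beta_{1i}+(\beta_{0i}-\beta_{1i})\Pr(i\text{ wins}),$$
with equality if consensus is certain. So, for a protocol that reaches consensus when followed, it suffices to show that no deviation raises the probability of winning.

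## 3 Equilibria for Fair Consensus

### 3.1 The theorem of Halpern and Vilaça

#### 3.1.1 What reachability implies

Let $1\le m\le f+1$. Agent $l$ is *reachable from $j$ starting in round $m$* if there are agents $j=j_m,\dots,j_{f+1}=l$ such that $j_r$ can reach $j_{r+1}$ in round $r$ for $m\le r\le f$. It is reachable *without $i$* if the sequence can be chosen to avoid $i$.

The definition of "$\pi$ supports reachability" in [5] has three parts. We need only the following instance of the first. Probabilities refer to runs of the protocol, and the bound is required when the conditioning event has positive probability.

> **(R)** Let $I$ be a time-$m$ information set of $i$ at which $M$ agents are not known to be faulty, and let $j\ne i$ be one of them. Let $\mathcal F$ be a family of failure patterns closed under all permutations of the agents. Conditional on $I$ and on $F\in\mathcal F$, the probability that no nonfaulty agent is reachable from $j$ without $i$, starting in round $m$, is at most $1/(2M)$.

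The definition in [5] also permits conditioning on a given set of failures. In (R) no failures are given, which is how the assumption is applied in the proof in [5] (deviations of type 1, case (d)). Section 4 returns to this point.

**Lemma 1.** *If $\pi$ satisfies (R), then with probability 1 no agent is faulty.*

*Proof.* Let $U_m$ be the set of agents from which no nonfaulty agent is reachable starting in round $m$. Then $U_{f+1}$ is the set of faulty agents. Suppose that the lemma is false, and take the least $m$ for which $U=U_m$ is nonempty with positive probability. Let $k$ be the largest size that $U$ has with positive probability.

The family $\mathcal F=\{F:|U|\ge k\}$ is closed under permutations. Condition on it from now on, so that $|U|=k$. Two facts hold at time $m$.

(a) *Every agent known to be faulty lies in $U$.* Such an agent crashed before round $m$, since deleting a later failure changes no time-$m$ history.

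(b) *For each $j\in U$, some $i\notin U$ does not know that $j$ is faulty.* If $m=1$, take any nonfaulty $i$. If $m>1$, then $j\notin U_{m-1}$, so $j$ can reach some $i\notin U$ in round $m-1$. Deleting the failure of $j$ leaves the time-$m$ history of $i$ unchanged.

Let $X_i$ count the members of $U\setminus\{i\}$ that $i$ does not know to be faulty. Call a pair $(i,I)$ *relevant* if, with positive probability, $i$ has information set $I$ at time $m$, $i\notin U$, and $X_i\ge1$.

Consider a relevant pair. By (a), fewer than $k$ agents are known to be faulty at $I$, and $i$ is not one of them. Thus, whenever $I$ occurs, $X_i\ge1$ or $i\in U$. Summing (R) over the $M-1$ other agents not known to be faulty gives $E[X_i\mid I]<1/2$. Hence
$$\Pr(i\in U\mid I)>\tfrac12>E[X_i\mid I].$$
Multiply by $\Pr(I)$ and sum over the relevant pairs. Using $|U|=k$ on the left and (b) on the right, we get
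$$k\ \ge\ \sum_{(i,I)}\Pr(I\text{ and }i\in U)\ >\ \sum_{(i,I)}E[X_i\mathbf 1_I]\ \ge\ k,$$
a contradiction. ∎

#### 3.1.2 The equilibrium

The protocol $\vec\sigma^{cons}$ has $f+1$ rounds. Its first and last rounds have different roles, so it presupposes $f\ge1$. (Theorem 2 below includes $f=0$.) We use only the following parts of its definition.

1. In round 1, each agent $j$ announces $v_j$. For each $t\in\{0,\dots,f\}$ it picks a uniform secret $x_j[t]\in\{0,\dots,n-t-1\}$ and gives every other agent one share of it. The sharing is Shamir's [9]: one share is independent of the secret, and two determine it.

2. In every round, each agent sends everyone a report of the crashes it knows about. The reports and their authentication tags do not depend on the values of secrets or shares. Shares are first used in round $f+1$, when each agent forwards to each $l$ its shares of the secrets of agents other than $l$.

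3. An agent that detects an inconsistency decides $\bot$ and stops. Its tests do not involve its own secrets. One inconsistency is hearing from an agent in a round later than that agent's reported crash.

4. Otherwise, agent $l$ lets $NC_r$ consist of itself and all agents for which it has neither observed nor been told of a crash in rounds $1,\dots,r$, with $NC_0=N$. It takes the first $r\le f+1$ with $NC_r=NC_{r-1}$, and sets $S=NC_r$ and $t=n-|S|$. The residue $\sum_{j\in S}x_j[t] \bmod |S|$ selects a member of $S$ by rank, and $l$ decides the value announced by that member.

**Theorem 1** (Halpern and Vilaça, without uniformity). *Let $1\le f<n-1$. If $\pi$ allows at most $f$ failures and satisfies the reachability condition (R), and agents care only about consensus, then $\vec\sigma^{cons}$ is a $\pi$-Nash equilibrium.*

*Proof.* By Lemma 1, nobody crashes. Fix $\vec v$ and $i$, and let $a$ be the number of agents that prefer $v_i$. If everyone follows the protocol, all agents compute $S=N$ and the same uniform residue. So there is consensus, and $i$ wins with probability $a/n$.

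Now let $i$ deviate, and pick $l\ne i$. Condition on the shares that $l$ gives to $i$, and on all coins except those that $l$ uses to choose and share its secrets. Each $x_l[t]$ is still uniform. By items 1–3, the conditioning fixes every message that $i$ sends and every message that $l$ receives. It also fixes whether $l$ detects an inconsistency, and whether any agent other than $i$ stops early. In either of those events, $i$ does not win.

Otherwise, $l$ hears from every other agent $j\ne i$ in all $f+1$ rounds. By item 3, it has no report that such a $j$ crashed in a round up to $f$. Since $S=NC_{r-1}$ and $r-1\le f$, the set $S$ is $N$ or $N\setminus\{i\}$.

Both $S$ and all summands other than $x_l[t]$ are fixed, so $l$ selects a uniform member of $S$. It therefore decides $v_i$ with probability at most
$$\max\left\{\frac an,\frac{a-1}{n-1}\right\}=\frac an.\qquad∎$$

This completes the proof of [5, Theorem 3].

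### 3.2 An equilibrium when crashes do occur

Suppose that $i$ has not crashed before round $m$. Its *round-$m$ record* $\rho$ consists of $\vec v$, the failures in rounds before $m$, and the set $H$ formed by $i$ and all agents that can reach $i$ in round $m$. Put $\varepsilon=1/(4n)$. We say that *crashes are rare* under $\pi$ if
$$\pi(j\text{ is faulty}\mid\rho)\le\varepsilon$$
for every record $\rho$ of positive probability and every $j\in H$.

By Lemma 1, (R) implies that crashes are rare. Crashes are also rare if each agent $j$ fails independently with probability $p_j\le\varepsilon$, conditioned on there being at most $f$ failures. Here each agent may have its own distribution of crash round and recipients. Indeed, deleting the failure of $j\in H$ preserves both the record and the bound $f$. So the conditional odds that $j$ is faulty are at most $p_j/(1-p_j)$.

#### 3.2.1 The protocol

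Think of each element of $N$ as a lottery ticket. The agents divide the tickets between the two values and then draw one.

The protocol $\vec\sigma^{claim}$ has $2f+3$ rounds. Preferences are announced in round 1. *Stage 0* consists of the next $f+1$ rounds, and *stage 1* of the last $f+1$. In each round, every agent sends a possibly empty message to every agent, itself included. Malformed messages count as missing.

**Claims.** Let $v_a=b$. Let $O_a$ be the set of agents that announced $1-b$ to $a$ and that $a$ hears in the round just before stage $b$. Define
$$K_a=\begin{cases}N\setminus O_a&\text{if }b=0,\\ N&\text{if }b=1\text{ and }O_a=\emptyset,\\ \emptyset&\text{if }b=1\text{ and }O_a\ne\emptyset.\end{cases}$$
Enlarging $O_a$ can only shrink $K_a$.

In every round of stage $b$, agent $a$ sends its *claim* $(a,K_a)$ and all claims it has received in that stage. It sends no claims in the other stage. A stage-1 claim is well formed only if its set is $\emptyset$ or $N$.

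Let $C_b(l)$ be the union of the sets in the claims that $l$ receives in the last round of stage $b$. The tickets that $l$ assigns to value 0 are
$$Z(l)=C_0(l)\setminus C_1(l).$$

**Checks.** We use one-time authentication [10]. Encode the subsets of $N$ as distinct elements of a finite field of size at least $4n$. In round 1, each $a$ sends each $l$ an independent uniformly random affine function $h_{a,l}$ on this field. The values of such a function at two distinct points are independent and uniform. The claim of $a$ carries the signature $(h_{a,l}(K_a))_{l\in N}$, which is copied whenever the claim is forwarded.

Agent $l$ *objects* to a claim $(a,K)$ received in stage $b$ in any of these cases:

- (i) $a$ did not announce $b$ to $l$, or entry $l$ of the signature is not $h_{a,l}(K)$.
- (ii) The claim comes directly from $a$, but $a$ did not send $(a,K)$ to $l$ in the first round of the stage.
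- (iii) $K$ contains an agent that announced $1-b$ to $l$ and that $l$ hears in the current round.

Objections do not affect the messages that $l$ sends.

**The draw.** As in [5], the draw stays secret until the last round. We use replicated sharing [6]. Each $j$ picks independent uniform numbers $x_{j,k}\in\mathbb Z_n$ for $k\in N$. In round 1 it sends each $l$ all of them except $x_{j,l}$.

In every round of stage 0, each agent sends a list of the agents that it missed in round 1 or has seen on a received list. Let $D_l$ consist of $l$ and all agents absent from its list at the end of stage 0.

In the last round, each agent sends everyone the numbers it received in round 1. Agent $l$ computes
$$d_l=\sum_{j\in D_l}\sum_{k\in N}x_{j,k}\bmod n.$$
It uses its own numbers and its round-1 copies. For each missing $x_{j,l}$, it uses the last-round copy from the lowest-numbered agent that supplies one, or 0 if there is none.

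**Decision.** After the last round, $l$ decides $\bot$ if it has ever objected. Otherwise it decides 0 if $d_l\in Z(l)$, and 1 if not.

#### 3.2.2 Correctness and equilibrium

**Lemma 2.** *If $f+1<n$, then $\vec\sigma^{claim}$ solves fair consensus with at most $f$ crashes.*

*Proof.* Nobody objects when all follow the protocol. Cases (i) and (ii) cannot arise, because an agent that sends in some round has reached everyone in all earlier rounds. Case (iii) cannot arise, because an agent preferring $1-b$ lies in a stage-$b$ claim only if it crashed before stage $b$.

Each stage contains a round in which nobody crashes, so the usual flooding argument [8] applies. After that round of stage 0, all surviving agents have the same list, and it never changes again. The list contains only agents that crashed in round 1. Thus the nonfaulty agents have the same set $D_l$, and each heard all its members in round 1. Each gets its missing numbers from another nonfaulty agent. So they compute the same uniform ticket $d$.

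Similarly, let $C_b$ be the union of the sets sent in a crash-free round of stage $b$. In every later round of the stage, the sets sent by any agent preferring $b$ have union $C_b$. Hence $C_b(l)=C_b$ whenever $l$ hears an agent preferring $b$ in the last round of the stage.

If some nonfaulty agent prefers 0, then all stage-1 claims are empty, and $Z(l)=C_0$ for every nonfaulty $l$. Otherwise, every nonfaulty $l$ prefers 1 and has $C_1(l)=C_1$. If $C_1=N$, then $Z(l)=\emptyset$. If $C_1=\emptyset$, then $O_l\neq\emptyset$, so $Z(l)=C_0$. In each case the nonfaulty agents have the same set $Z$, which depends only on the context. This proves agreement.

A nonfaulty agent preferring 0 lies in its own claim, and hence in $Z$. A nonfaulty agent preferring 1 lies in no stage-0 claim, and hence not in $Z$. This proves fairness.

Finally, $Z(l)=N$ if all agents prefer 0, and $Z(l)=\emptyset$ if all prefer 1. So every decision is an initial preference. Every agent that completes the protocol decides exactly once. ∎

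**Theorem 2.** *Let $f+1<n$. If $\pi$ allows at most $f$ failures, crashes are rare under $\pi$, and agents care only about consensus, then $\vec\sigma^{claim}$ is a $\pi$-Nash equilibrium.*

*Proof.* Fix $i$ and write $b=v_i$. Let $p(F,\vec v)$ be the probability that $i$ wins in context $(F,\vec v)$ when all follow the protocol. By fairness, $p\ge1/n$ if $i$ is nonfaulty.

Fix a deviation by $i$, regarding its malformed messages as unsent. Let $K_i$ still denote the set prescribed by the protocol. A *bluff* is a stage-$b$ claim $(a,K)$, addressed by $i$ to another agent that it heard in the previous round, such that either

- $a=i$ and $K\not\subseteq K_i$, or
- $a\ne i$ and $i$ has not received $(a,K)$, with any signature, from another agent in this stage.

Agents that $i$ did not hear have already crashed, so messages to them are irrelevant.

Say that $i$ *bluffs in round $m+1$* if it has not crashed before round $m$ and its strategy would prescribe a bluff in round $m+1$ were it to survive round $m$. This is determined by its round-$m$ record and its *view*, meaning its own coins and the messages it has received through round $m$. Let $B$ be the event that $i$ bluffs in some round.

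*Step 1: without a bluff, $i$ gains nothing in any context.* Fix the context and a nonfaulty $l\ne i$, and fix all coins except $x_{l,i}$. This number is not sent to $i$ before the last round. So whether $B$ occurs is fixed, as are $Z(l)$, $D_l$, and every other summand of $d_l$. In particular, $d_l$ is uniform.

Suppose that $B$ does not occur. Compare this run with the honest run in the same context, marking the deviating run with primes. For $a\ne i$, the sets $O_a$ and $O'_a$ can differ only in whether they contain $i$.

- If $v_a=b$, then $i\notin O_a$. So $K'_a\subseteq K_a$.
- If $v_a\ne b$, then $i\in O_a$ whenever $i$ can reach $a$ in the relevant round. So $K'_a\supseteq K_a$.

In stage $b$, agent $i$ passes on only subsets of $K_i$ and sets it has received, whereas an honest $i$ sends $K_i$ and everything it has received. By induction on rounds, the union of the sets in each message to a surviving agent other than $i$ is contained in its honest counterpart.

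In stage $1-b$, all claims of the honest run are sent by agents that follow the protocol in both runs. The same induction gives the reverse containment. Therefore
$$C'_b(l)\subseteq C_b(l),\qquad C'_{1-b}(l)\supseteq C_{1-b}(l).$$
So every ticket that $l$ assigns to $b$ is also assigned to $b$ in the honest run. Averaging gives
$$\Pr(i\text{ wins and not }B)\le E[p\,\mathbf 1_{\text{not }B}].\tag{1}$$

*Step 2: a bluff is almost always caught.* Condition on a round-$m$ record $\rho$ and a view for which $i$ first bluffs in round $m+1$. Choose one such bluff $(a,K)$, addressed to $l\in H\setminus\{i\}$. Given $\rho$, the view depends only on coins, so the context still has distribution $\pi(\cdot\mid\rho)$.

Except with probability $2\varepsilon$, both $i$ and $l$ are nonfaulty, and the bluff is delivered. Outside one further event of probability at most $\varepsilon$, agent $l$ then objects:

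- Suppose that $a\ne i$. If $v_a\ne b$, then (i) applies. Otherwise, $a$ signs only $K_a$, and only in stage $b$. The view of $i$ depends on $h_{a,l}$ only through $h_{a,l}(K_a)$, and only if $i$ has received $(a,K_a)$ in this stage. In that case $K\ne K_a$. So $h_{a,l}(K)$ is uniform given the view, and (i) applies except with probability $\varepsilon$.

- Suppose that $a=i$ and that $m+1$ is not the first round of the stage. Since this is the first bluff, (ii) applies.

- Suppose that $a=i$ and that $m+1$ is the first round of the stage. For either value of $b$, the condition $K\not\subseteq K_i$ implies that $K$ contains some $j\in O_i\subseteq H$. Then (iii) applies unless $j$ is faulty, which has probability at most $\varepsilon$.

Thus $i$ wins with conditional probability at most $3\varepsilon=3/(4n)$. Under the same conditioning, the expectation of $p$ is at least $(1-\varepsilon)/n\ge3/(4n)$. Summing over first bluffs gives
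$$\Pr(i\text{ wins and }B)\le E[p\,\mathbf 1_B].\tag{2}$$
Adding (1) and (2) gives $\Pr(i\text{ wins})\le E[p]$, as required. ∎

### 3.3 Sequential equilibrium

As in [5], let each action consist of messages together with an optional private decision, and assume that action sets are finite. The game ends with the decisions that follow the protocol's last round.

A profile is a *$\pi$-sequential equilibrium* [5, 7] if it is a best response at every information set that can arise under $\pi$. The beliefs used must be limits of conditional probabilities under completely mixed profiles converging to it. The idea of the following proof is from [5]: whoever sees a deviation believes that the deviator has also decided $\bot$.

**Theorem 3.** *Assume finite action sets and the hypotheses of Theorem 1 or Theorem 2. The corresponding protocol $\vec\sigma$ can be made a $\pi$-sequential equilibrium by changing each agent's strategy only after that agent has itself deviated.*

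*Proof.* Call a history of $i$ *ordinary* if it has positive probability under $\pi$, $\vec\sigma_{-i}$, and some strategy of $i$. By perfect recall, the conditional probabilities at such a history do not depend on that strategy. At ordinary histories where $i$ has deviated, replace $\sigma_i$ by a best response to $\vec\sigma_{-i}$, using backward induction. Call the resulting profile $\vec\tau$.

Let $L$ bound the number of moves in a run. Perturb $\vec\tau$ as follows. An action outside its support gets probability $\delta$ if the agent decides $\bot$ with that action or has already done so, and probability $\delta^{L+1}$ otherwise. Rescale the remaining probabilities. Conditional probabilities are rational functions of $\delta$, and we take their limits as $\delta\to0$ as beliefs.

At an ordinary history, $i$ believes that nobody else has deviated, so the others will continue with $\vec\sigma_{-i}$. If $i$ has deviated, $\tau_i$ is optimal by construction. If not, the history has positive probability under $\vec\sigma$, and $\tau_i$ is optimal by the Nash property.

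At any other history, some other agent has deviated. Take a partial run that produces this history. Keep all messages, but let each deviator other than $i$ decide $\bot$ at its first deviation, unless it has already done so, and make no later decision. Decisions are private, so the history of $i$ is unchanged.

Apart from the common factor due to the moves of $i$, the new partial run has probability $\Omega(\delta^L)$. Those in which no other agent has decided $\bot$ have total probability $O(\delta^{L+1})$. So $i$ believes that consensus is already impossible, and every continuation is optimal. ∎

## 4 Discussion

The definition of reachability in [5] includes conditioning on an event $\mathcal R(F)$. We have taken this to mean that the failures in $F$ occur, possibly among others, as the proofs there require. Condition (R) is the case $F=\emptyset$.

If $\mathcal R(F)$ instead means that $F$ is the entire failure pattern, then the definition imposes no condition, and the theorem is false. Take $n=5$, $f=3$, and $\vec v=(1,1,0,0,0)$. Let one uniformly chosen agent crash in round 1, missing exactly one uniformly chosen other agent. This distribution is uniform. If agent 0 does not hear from agent 1, following $\vec\sigma^{cons}$ makes it win with probability $1/4$. If it falls silent instead, the others compute $S=N$. It still receives the shares it needs to decide as they do, and it wins with probability $2/5$.

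One could also weaken reachability by dropping the conditioning on $\mathcal F$. Lemma 1 would not apply to that hypothesis, and we make no claim about it.

Theorem 2 does not depend on how reachability is read. Its protocol is independent of $\pi$ and of the numerical utilities, tolerates any $f<n-1$, and allows some agents to be less reliable than others. It does use $2f+3$ rounds in place of $f+1$, and it relies on there being only two values. We leave open whether these two restrictions can be removed.
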